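# Sharp Limits on the Gain of Channel Sensing for an Energy Harvesting Transmitter over a Positively Correlated Two-State Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy harvesting (EH) transmitter with a finite battery and ACK/NACK feedback is considered. It operates over a positively correlated Gilbert-Elliott channel, which it can sense at a fraction $\tau$ of the time and energy of a transmission. Energy arrivals are independent of the channel and may be correlated in time. Abad, Ercetin and Gündüz observed numerically that sensing improves the throughput of such a link. We determine how large the improvement can be. If the arrivals, the battery capacity and the initial charge are multiples of the transmission energy, sensing gains at most a factor $1/\tau$. The optimal reward is then also at most the sum of the rewards of the best policy that never senses and the best policy that senses before every transmission. Both bounds are tight for every $\tau$, already for Bernoulli arrivals. For arbitrary energy values and a single transmission rate, the sharp factor for the discounted reward is $\lceil1/\tau\rceil+1$, when time-varying arrivals and silence after sensing a GOOD state are allowed. On a three-state channel, the gain can approach $(1-\tau)/\tau^2$.

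## I. Introduction

A wireless device powered by harvested energy pays for channel state information from the same battery that it uses for data. It can learn the channel by transmitting and reading the acknowledgment, which wastes a full transmission when the channel is bad. It can instead send a short probe, which is cheaper but takes time away from data. A designer who considers adding such probes needs to know how much they can bring.

Abad, Ercetin and Gündüz [1] model this tradeoff as a partially observable Markov decision process (POMDP). The channel alternates between a *GOOD* and a *BAD* state, and sensing consumes a fraction $\tau$ of a slot and of the transmission energy. In their experiments, the optimal policy outperforms both a policy without sensing and a policy that always senses.

In this work, we find the limits of this advantage when the channel is positively correlated and independent of the arrivals. We call the energy of one transmission a *packet*.

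*i)* If the arrivals, the capacity and the initial charge are whole numbers of packets, sensing gains at most a factor $1/\tau$ (Theorem 1). This holds for both the one-rate and two-rate models of [1], for every battery size, horizon and discount factor. Consequently, the optimal policy at most doubles the better of never sensing and sensing before every transmission (Corollary 1).

*ii)* For every $\tau$, one family of systems with Bernoulli arrivals approaches the largest possible gains over both baselines at once, using only the actions of [1] (Theorem 3). The factor two is approached at $\tau=1/2$.

*iii)* For a single rate and arbitrary energy values, the gain is at most $\lceil1/\tau\rceil+1$. It is at most $\lceil1/\tau\rceil$ if the battery can hold a packet, a probe and an arrival together (Theorem 2). Both constants are sharp for the discounted reward (Theorem 4). The examples stay silent after sensing a GOOD state, and the first uses time-varying arrivals.

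*iv)* With whole packets and a three-state channel, the gain can approach $(1-\tau)/\tau^2$ (Theorem 5).

### A. Related Work

An EH transmitter with perfect knowledge of a Gilbert-Elliott channel is studied in [3], and one that relies on acknowledgments in [4]. Sensing that costs time but no energy is treated in [5]. The closest works are [1] and its conference version [2], which add the energy cost, study threshold policies, and evaluate the gain numerically. Scheduling from acknowledgments is compared numerically with scheduling under full channel knowledge in [6]. Status updating with and without sensing is analyzed in [7]. We know of no earlier worst-case bound on the gain of sensing in the model of [1].

Uniform guarantees are known for related problems. Online EH power control is solved within a constant gap in [8]. Potential functions give constant-factor policies for two-state restless bandits in [9], including a variant in which probing costs are subtracted from the reward. We also use a potential function, and its staggered battery levels follow the random-offset rounding of systematic sampling [10].

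Under an average energy constraint, the factor $1/\tau$ is suggested by time sharing: replace each probe by a transmission, and operate for a fraction $\tau$ of the time. A finite battery cannot store the energy that this requires. Theorems 4 and 5 show that the time-sharing prediction can indeed fail.

## II. System Model

### A. Channel and energy harvesting models

The channel state $G_t$ is a Markov chain on $\{0,1\}$, where $1$ means GOOD, with $\Pr[G_{t+1}=1\mid G_t=g]=\lambda_g$. We assume $\lambda_1\ge\lambda_0$. This is also used in the proof of [1, Lemma 3], and it holds in all experiments of [1]. A slot supports $R_2$ bits in the GOOD state and $R_1$ bits in the BAD state, with $0\le R_1<R_2$.

Energy is measured in packets, and the battery has capacity $B\ge1$. An amount $E_t\ge0$ arrives at the end of slot $t$, and any excess over $B$ is lost. Each $E_t$ takes finitely many values. The process $(E_t)$ is independent of the channel and otherwise arbitrary. The transmitter knows its law and observes its past.

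We call the system *whole-packet* if $B$ and all $E_t$ are integers. All single-rate experiments of [1] are of this kind.

### B. Transmission protocol

Fix $0<\tau<1$. At battery level $b$, the following actions are available.

*i) Defer ($D$):* Nothing is spent or observed.

*ii) Low rate ($L$), if $b\ge1$:* One packet is spent, $R_1$ bits are delivered, and nothing is observed.

*iii) High rate ($H$), if $b\ge1$:* One packet is spent, $R_2G_t$ bits are delivered, and the feedback reveals $G_t$.

*iv) Sense ($O$), if $b\ge\tau$:* The transmitter observes $G_t$. It may then stay silent, at total cost $\tau$. If $b\ge1$, it may instead transmit in the rest of the slot, at total cost $1$. This delivers $(1-\tau)R_2$ bits in the GOOD state and $(1-\tau)R_1$ bits in the BAD state.

The sensing actions of [1] always transmit in the GOOD state when $b\ge1$. We call policies that obey this rule *restricted*. Our upper bounds cover all policies, so they also cover restricted ones.

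We use two baselines. A *no-sensing* policy never uses $O$. A *sense-first* policy never uses $L$ or $H$. A sense-first policy may defer, so the best one is at least as good as the opportunistic policy of [1], which senses in every slot.

## III. POMDP Formulation

Consider slots $0,\dots,n-1$ and a discount factor $\beta\in(0,1]$. The belief $p$ is the conditional probability that the current slot is GOOD. Let $V_t(b,p)$, $N_t(b,p)$ and $S_t(b,p)$ be the largest expected discounted rewards from slot $t$ onward over all policies, no-sensing policies and sense-first policies, respectively. They also depend on past arrivals, which we suppress. The symbol $\mathbb E_t$ denotes expectation given those arrivals. In theorem statements, $V,N,S$ refer to $t=0$.

Our upper bounds hold for every $n$. They therefore pass to the infinite-horizon discounted reward, and to the throughput, defined as the limit superior of the $n$-slot reward divided by $n$ at $\beta=1$.

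Put $J(p)=\lambda_0+(\lambda_1-\lambda_0)p$ and $\langle x\rangle=\min(x+E_t,B)$. The values after the decision in slot $t$ are

$$
U_t(x,p)=\beta\,\mathbb E_tV_{t+1}(\langle x\rangle,J(p)),\qquad 
W_t(x,p)=\beta\,\mathbb E_tN_{t+1}(\langle x\rangle,J(p)). \tag{1}
$$

All functions with index $n$ are zero.

*Without sensing:* For $b<1$ we have $N_t(b,p)=W_t(b,p)$. For $b\ge1$,

$$
N_t(b,p)=\max\{W_t(b,p),\ R_1+W_t(b-1,p),\ Q_t(b,p)\}, \tag{2}
$$

where the value of action $H$ is

$$
Q_t(b,p)=p\,[R_2+W_t(b-1,1)]+(1-p)W_t(b-1,0). \tag{3}
$$

*With sensing:* $V_t(b,p)$ is the largest of the feasible action values

$$
\begin{aligned}
V^D&=U_t(b,p),\qquad V^L=R_1+U_t(b-1,p),\\
V^H&=p\,[R_2+U_t(b-1,1)]+(1-p)U_t(b-1,0),
\end{aligned}\tag{4}
$$

$$
\begin{aligned}
V^O={}&p\max\{U_t(b-\tau,1),\ (1-\tau)R_2+U_t(b-1,1)\}\\
&+(1-p)\max\{U_t(b-\tau,0),\ (1-\tau)R_1+U_t(b-1,0)\}.
\end{aligned}\tag{5}
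$$

When $\tau\le b<1$, the second entry of each maximum in (5) is omitted.

## IV. The Gain of Channel Sensing

### A. General Rates, Whole Packets

We begin with three lemmas. The first collects standard properties, as in [1, Lemmas 1–3].

**Lemma 1.** *The functions $V_t,U_t,N_t,W_t$ are non-decreasing in the battery level and convex in the belief. The functions $N_t,W_t,Q_t$ are non-decreasing in the belief.*

*Proof.* See Appendix A. ∎

An extra packet buys an observation as well as a transmission. The next lemma shows that, without sensing, the two together are worth at most one successful transmission. It does not require whole packets.

**Lemma 2.** *Let $1\le b\le B$ and $t<n$. Then $W_t(b,p)\le R_2+W_t(b-1,p)$. Moreover, $N_t(b,p)-Q_t(b,p)$ is non-increasing in $p$ and vanishes at $p=1$.*

*Proof.* See Appendix B. ∎

Write $w_t(x)=W_t(x,0)$ for $0\le x\le B$. In a whole-packet system, we also define

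$$
w_t(-1)=\beta\,\mathbb E_t\,w_{t+1}(\langle0\rangle-1). \tag{6}
$$

Level $-1$ represents an empty battery that owes one packet, to be paid after the next arrival has been stored. The following lemma bounds the value of an observation, even when the battery is empty.

**Lemma 3.** *In a whole-packet system, $w_t$ is non-decreasing on $\{-1,0,\dots,B\}$. For every integer $0\le i\le B$ and every $p$,*

$$
w_t(i-1)+p\,[W_t(i,1)-W_t(i,0)]\le N_t(i,p). \tag{7}
$$

*Proof.* See Appendix C. ∎

**Theorem 1.** *Consider a whole-packet system with $\lambda_1\ge\lambda_0$. For every horizon, discount factor, integer initial charge $b$ and belief $p$,*

$$
V(b,p)\le N(b,p)+\Big(\frac1\tau-1\Big)N(b,0)\le\frac1\tau N(b,p). \tag{8}
$$

The proof compares the sensing transmitter with a population of no-sensing transmitters of total mass $1/\tau$, whose batteries are staggered. An active group of mass one answers each probe with a transmission. After a BAD observation, a group with more energy takes over. No information has to be passed to it, because the belief after a BAD observation is the lowest possible.

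*Proof.* Put $\theta=\tau(1-\tau)$, so that $\theta+\tau=1-(1-\tau)^2<1$. Define the adjacent intervals

$$
I_P=[\theta+\tau-1,0),\qquad I_L=[0,\theta),\qquad I_A=[\theta,\theta+\tau).
$$

They index a passive group, a low-rate group and the active group. Under the measure $du/\tau$, their masses are $(1-\tau)^2/\tau$, $1-\tau$ and $1$. For real $b\in[0,B]$, set

$$
\begin{aligned}
F_t(b,p)&=\frac1\tau\int_{I_A}W_t(\lfloor b+u\rfloor,p)\,du,\qquad 
\hat F_t(b,p)=\frac1\tau\int_{I_A}N_t(\lfloor b+u\rfloor,p)\,du,\\
Z_t(b)&=\frac1\tau\int_{I_P\cup I_L}w_t(\lfloor b+u\rfloor)\,du,\\
\hat Z_t(b)&=\frac1\tau\int_{I_P}w_t(\lfloor b+u\rfloor)\,du+\frac1\tau\int_{I_L}N_t(\lfloor b+u\rfloor,0)\,du .
\end{aligned}
$$

All levels lie in $\{-1,\dots,B\}$, and $-1$ occurs only on $I_P$. The four functions are non-decreasing in $b$, with $F_t\le\hat F_t$ and $Z_t\le\hat Z_t$. We prove by backward induction that

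$$
V_t(b,p)\le\hat F_t(b,p)+\hat Z_t(b)\qquad\text{for all real }b\in[0,B]. \tag{9}
$$

This is trivial for $t=n$. Assume that it holds for $t+1$.

*Energy arrival.* We first show that

$$
U_t(x,p)\le F_t(x,p)+Z_t(x). \tag{10}
$$

Substitute (9) into (1) and fix $u$. Let $i=\lfloor x+u\rfloor$ and $j=\lfloor\langle x\rangle+u\rfloor$. Since $E_t$ and $B$ are integers, $j\le i+E_t$ and $j\le B$. If $u<0$, then also $j\le B-1$. There are three cases.

- If $u\in I_A$, then $0\le j\le\langle i\rangle$. Hence $\beta\mathbb E_tN_{t+1}(j,J(p))\le W_t(i,p)$.
- If $u\in I_P\cup I_L$ and $i\ge0$, then $j\le\langle i\rangle$, and the integrand at time $t+1$ is at most $N_{t+1}(\langle i\rangle,\lambda_0)$. Its discounted expectation is at most $w_t(i)$.
- If $i=-1$, then $u\in I_P$ and $j\le\langle0\rangle-1$. By (6), $\beta\mathbb E_tw_{t+1}(j)\le w_t(-1)$.

Integrating over $u$ gives (10). We drop the index $t$ from here on.

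*Actions $D$, $L$ and $H$.* Substitute (10) into (4). The reward and the $F$ terms form the average over $I_A$ of the value of the same action in (2), at level $\lfloor b+u\rfloor$. That action is feasible there, so this average is at most $\hat F(b,p)$. The $Z$ term is at most $\hat Z(b)$.

*Action $O$.* For $b\ge\tau$, a shift of the integration variable gives

$$
F(b-\tau,0)+Z(b-\tau)=\frac1\tau\int_{\theta-1}^{\theta}w(\lfloor b+u\rfloor)\,du
=Z(b)+\frac1\tau\int_{I_A}w(\lfloor b+u\rfloor-1)\,du. \tag{11}
$$

Suppose first that $b\ge1$. Lemma 2 gives $F(b,1)\le R_2+F(b-1,1)$. Thus both entries of the first maximum in (5) are at most

$$
R_2+F(b-1,1)+\hat Z(b).
$$

Both entries of the second maximum are at most

$$
F(b-1,0)+\hat Z(b).
$$

For the silent entry, this follows from (10) and (11). For the transmitting entry, note that every $u\in I_L$ has $i=\lfloor b+u\rfloor\ge1$, so $R_1+w(i-1)\le N(i,0)$. Since $I_L$ has mass $1-\tau$, we get $(1-\tau)R_1+Z(b-1)\le\hat Z(b)$, as needed. Combining the two maxima,

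$$
V^O\le\frac1\tau\int_{I_A}Q(\lfloor b+u\rfloor,p)\,du+\hat Z(b)\le\hat F(b,p)+\hat Z(b).
$$

Now suppose that $\tau\le b<1$. For $u\in I_A$, write $i=\lfloor b+u\rfloor$ and $i'=\lfloor b-\tau+u\rfloor\ge0$. By (10) and (11),

$$
V^O\le Z(b)+\frac1\tau\int_{I_A}\big\{w(i-1)+p\,[W(i',1)-W(i',0)]\big\}\,du .
$$

If $i'=i$, the integrand is at most $N(i,p)$ by Lemma 3. Otherwise $i'=i-1$, and the integrand equals $Q(i,p)-pR_2\le N(i,p)$. This completes the proof of (9).

For integer $b$, inequality (9) reads

$$
V(b,p)\le N(b,p)+(1-\tau)N(b,0)+\frac{(1-\tau)^2}{\tau}\,w(b-1).
$$

Since $w(b-1)\le w(b)\le N(b,0)\le N(b,p)$, (8) follows. ∎

**Corollary 1.** *Under the assumptions of Theorem 1,*

$$
V\le\min\Big\{\frac N\tau,\ \frac S{1-\tau}\Big\}\le N+S\le2\max\{N,S\}. \tag{12}
$$

*Proof.* In any policy, replace each $L$ and $H$ by sensing followed by transmission. The battery trajectory is unchanged, no observation is lost, and every slot keeps at least a fraction $1-\tau$ of its reward. Hence $(1-\tau)V\le S$, and the first inequality follows from Theorem 1. The minimum is at most the average of its two entries with weights $\tau$ and $1-\tau$, which is $N+S$. ∎

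### B. Special Case: $R_1=0$, Arbitrary Energy Values

With fractional energy, a remainder below one packet may be useless without sensing and yet pay for several probes. Put $K=\lceil1/\tau\rceil$.

**Theorem 2.** *Let $R_1=0$ and $\lambda_1\ge\lambda_0$. For every horizon, discount factor, real $b\in[0,B]$ and belief $p$:*

*(a) $V(b,p)\le(K+1)N(b,p)$.*

*(b) If $B\ge1+\tau+E_t$ almost surely for all $t$, then $V(b,p)\le K\,N(b,p)$.*

*Proof.* Let $(m,\sigma)=(K,0)$ in case (a) and $(m,\sigma)=(K-1,\tau)$ in case (b). In both cases, $(m+1)\tau\ge m\tau+\sigma\ge1$. Since $R_1=0$, we have $N_t(x,0)=w_t(x)$. Define

$$
Y_t(x)=\sum_{j=1}^m w_t\big((x-j\tau)^+\big),\qquad 0\le x\le B+\tau .
$$

We prove two inequalities together by backward induction:

$$
V_t(b,p)\le N_t(b,p)+Y_t(b), \tag{13}
$$

$$
pV_t(b,1)+(1-p)V_t(b,0)\le N_t(b+\sigma,p)+Y_t(b+\tau)\qquad(b+\sigma\le B). \tag{14}
$$

The left side of (14) is the value when the current state is revealed for free. Both inequalities are trivial for $t=n$. Assume them for $t+1$.

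For $d\ge0$ we have $(\langle x\rangle-d)^+\le\langle(x-d)^+\rangle$. Also, $w_{t+1}(\cdot)\le N_{t+1}(\cdot,\lambda_0)$. Together these give $\beta\mathbb E_tY_{t+1}(\langle x\rangle+s)\le Y_t(x+s)$ for $s\in\{0,\tau\}$. Thus (13) at time $t+1$ implies

$$
U_t(x,p)\le W_t(x,p)+Y_t(x). \tag{15}
$$

For $x<1$ we have $\langle x\rangle+\sigma=\langle x+\sigma\rangle\le B$. In case (b), this is where the assumption on $B$ is used. Convexity and (14) at time $t+1$ then give, for $x<1$,

$$
\begin{aligned}
pU_t(x,1)+(1-p)U_t(x,0)
&\le\beta\,\mathbb E_t\big[J(p)V_{t+1}(\langle x\rangle,1)+(1-J(p))V_{t+1}(\langle x\rangle,0)\big]\\
&\le W_t(x+\sigma,p)+Y_t(x+\tau).
\end{aligned}\tag{16}
$$

We now drop the index $t$ and prove (13). For $D$, $L$ and $H$, it follows from (15). For $O$ with $b<1$, it follows from (16) with $x=b-\tau$. For $O$ with $b\ge1$, the first maximum in (5) is at most $Q(b,1)+Y(b)$, by (15) and Lemma 2. The second is at most

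$$
w(b-\tau)+Y(b-\tau)=Y(b)+w\big((b-(m+1)\tau)^+\big)\le Y(b)+Q(b,0).
$$

Hence $V^O\le Q(b,p)+Y(b)$, which proves (13).

Next we prove (14). If $b<1$, sensing a known state only wastes energy, so $V(b,g)=U(b,g)$ for $g\in\{0,1\}$, and (16) applies. If $b\ge1$, then (13) and Lemma 2 give

$$
\begin{aligned}
V(b,1)&\le N(b+\sigma,1)+Y(b+\tau)=Q(b+\sigma,1)+Y(b+\tau),\\
V(b,0)&\le w(b)+Y(b)=w\big((b-m\tau)^+\big)+Y(b+\tau)\le Q(b+\sigma,0)+Y(b+\tau).
\end{aligned}
$$

Averaging these proves (14), since $Q$ is affine in $p$ and at most $N$.

Finally, $Y(b)\le mN(b,0)\le mN(b,p)$, so (13) yields the theorem. ∎

## V. Extremal Examples

In this section $R_1=0$ and $R_2=1$. For $0<\varepsilon<\lambda<1$, set

$$
\lambda_1=\lambda,\qquad\lambda_0=\frac{\varepsilon(1-\lambda)}{1-\varepsilon},\qquad\rho=\lambda_1-\lambda_0\in(0,1).
$$

Then $J^r(p)=\varepsilon+\rho^r(p-\varepsilon)$. The initial belief is the stationary probability $\varepsilon$. A *look* is a slot in which $H$ or $O$ is used. Successive limits are taken in the order listed.

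### A. Throughput with Bernoulli arrivals

**Theorem 3.** *For every $\tau,\delta\in(0,1)$, there is a whole-packet system with $\lambda_1>\lambda_0$ and i.i.d. Bernoulli arrivals in which a restricted policy has throughput*

$$
\Theta\ge(1-\delta)\max\Big\{\frac{\Theta_N}{\tau},\ \frac{\Theta_S}{1-\tau}\Big\}>0 .
$$

*Here $\Theta_N$ and $\Theta_S$ are the optimal no-sensing and sense-first throughputs. The same holds for the infinite-horizon discounted rewards when $\beta$ is close enough to $1$.*

*Proof.* Let $B=k\ge3$ be an integer, let the battery start empty, and let one packet arrive in each slot with probability $q$.

We first bound the baselines. Call a look a *discovery* if it is the first look in a maximal run of GOOD slots. Given the transmitter's history, a look in slot $t$ is a discovery with probability at most $\varepsilon$. For the first look, this follows from stationarity. Otherwise, let $s$ be the slot of the previous look. A discovery requires a BAD slot in $\{s,\dots,t-1\}$. Given that the first such slot is $r$, slot $t$ is GOOD with probability $J^{t-r}(0)\le\varepsilon$.

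From a discovery onward, the run lasts $1/(1-\lambda)$ slots on average. The expected number of transmissions in it is therefore at most $k'=k+q/(1-\lambda)$. In $n$ slots, the expected number of looks is at most $qn$ without sensing and at most $qn/\tau$ with sensing. Each success of a sense-first policy earns $1-\tau$. Hence

$$
\max\Big\{\frac{\Theta_N}{\tau},\ \frac{\Theta_S}{1-\tau}\Big\}\le\frac{\varepsilon qk'}{\tau}. \tag{17}
$$

For the lower bound, divide time into frames of $k+\Delta$ slots. Call a frame *active* if it starts with a charge of at least $k-1$. In the first slot of an active frame, sense. If the channel is GOOD, transmit, and use $H$ in each of the next $k-2$ slots. Stay silent at all other times. This policy is feasible and restricted.

The belief at the start of a frame lies between $\varepsilon(1-\rho^\Delta)$ and $\varepsilon+\rho^\Delta$. Given the history, an active frame thus earns at least $\varepsilon(1-\rho^\Delta)(k-2)\lambda^k$ and spends at most $\tau+k(\varepsilon+\rho^\Delta)$ in expectation.

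Let $T=(K+2)(k+\Delta)$. After $T$ slots without an arrival, the charge is below $k-1$. Otherwise, $K+1$ complete frames would have been active, and they would have spent more than one packet. An arrival can therefore overflow only if another one occurred in the preceding $T$ slots. The expected overflow per slot is at most $q^2T$, so the expected energy spent in $n$ slots is at least $nq(1-qT)-k$. It follows that

$$
\Theta\ge\frac{q(1-qT)\,\varepsilon(1-\rho^\Delta)(k-2)\lambda^k}{\tau+k(\varepsilon+\rho^\Delta)} . \tag{18}
$$

Let $q\to0$, $\Delta\to\infty$, $\varepsilon\to0$, $\lambda\to1$ and $k\to\infty$. The ratio of the right sides of (18) and (17) tends to one.

Both estimates hold for the expected reward $r_n$ of the first $n$ slots, after multiplication by $n$ and up to an additive constant. The discounted reward equals $(1-\beta)\sum_{n\ge1}\beta^{n-1}r_n$, which gives the last claim. ∎

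Thus the factors $1/\tau$ and $1/(1-\tau)$ in (12), and the bound $N+S$, are tight for every $\tau$. In whole-packet systems, the supremum of the gain over the better baseline is exactly $1/\max\{\tau,1-\tau\}$.

### B. Fractional energy

**Theorem 4.** *For every $\tau\in(0,1)$, both constants in Theorem 2 are best possible for the infinite-horizon discounted reward. The constant $K$ is approached without arrivals, and $K+1$ with a single deterministic arrival.*

*Proof.* Let $B=1+(K-1)\tau$, so that $1+\tau\le B<2$.

For (b), start with a full battery and let no energy arrive. A no-sensing policy can transmit only once, so $0<N\le\varepsilon$. Consider the policy that senses silently in slots $\Delta,2\Delta,\dots,(K-1)\Delta$ until it sees a GOOD state, and then uses $H$ in the next slot. If all observations are BAD, it uses $H$ in slot $K\Delta$. As $\beta\to1$ and $\Delta\to\infty$, its reward tends to a limit of at least $\lambda[1-(1-\varepsilon)^K]$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ and $\lambda\to1$ gives $K$.

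For (a), start with charge $\tau$, and let $E_0=B$ be the only arrival. Again $0<N\le\varepsilon$. The same policy can now also sense in slot $0$, using energy that would otherwise overflow. Its limiting reward is at least $\lambda[1-(1-\varepsilon)^{K+1}]$, which gives $K+1$. ∎

In particular, sensing can nearly triple the reward even when $\tau$ is arbitrarily close to one. With restricted actions, the schedule in (a) gives the ratio $2+(K-1)(1-\tau)>K$. So the whole-packet assumption of Theorem 1 cannot be dropped for restricted policies either.

*Remark.* Appendix D of [1] states that it is always optimal to transmit after sensing a GOOD state. Example (b) with $\tau\ge1/2$ shows otherwise. There $B=1+\tau$, and $V/\varepsilon$ approaches $2$. A restricted policy earns at most $\varepsilon$ if its first look is $H$, and at most $(1-\tau)\varepsilon+\varepsilon$ if it is $O$. The restriction can thus cost a factor approaching $2/(2-\tau)$.

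The step that fails is [1, Lemma 4], which bounds the value of $1-\tau$ packets by $(1-\tau)R_2$. With no arrivals and $p=\lambda_1=1$, raising the charge from $1+\tau$ to $2$ adds $\beta R_2$, which is larger when $\beta>1-\tau$. We do not use that lemma.

### C. A channel with three states

**Theorem 5.** *For every $\tau,\delta\in(0,1)$, there is a stationary three-state Markov channel with one GOOD and two BAD states with the following property. Suppose that looks reveal only whether the slot is GOOD. For some integer initial charge, no arrivals and some $\beta<1$, a restricted policy has infinite-horizon discounted reward at least*

$$
(1-\delta)\,\frac{1-\tau}{\tau^2}\,N>0 .
$$

*Proof.* Let the two-state chain defined at the start of this section be a hidden *mode*. In mode $0$, the slot is BAD. In mode $1$, it is GOOD with probability $\gamma$, independently across slots. The mode and the slot quality together form a three-state Markov chain. Let the capacity and the initial charge be $k\ge3$.

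A failed transmission cannot raise the posterior probability of mode $1$, and $J$ maps $[0,\varepsilon]$ into itself. Until the first success, each use of $H$ therefore succeeds with conditional probability at most $\varepsilon\gamma$. Every later one succeeds with conditional probability at most $\gamma$. Thus

$$
N\le\sum_{i=1}^k\varepsilon\gamma\,[1+\gamma(k-i)]\le\varepsilon\gamma\,(k+\gamma k^2/2).
$$

Now consider the policy that senses every $\Delta$ slots until it first sees a GOOD slot, and in every slot afterwards. It transmits exactly when it sees a GOOD slot, and it stops once the charge is below one.

As $\Delta\to\infty$, the probability that the first GOOD observation follows exactly $i$ BAD ones tends to $\varepsilon\gamma(1-\varepsilon\gamma)^i$, for $i\tau\le k-1$. The charge after that slot is $k-1-i\tau$. With probability at least $\lambda^{k/\tau}$, the mode remains $1$ for the next $\lfloor k/\tau\rfloor$ slots, which cover all remaining looks.

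On this event, the looks are i.i.d., with mean cost $c=\tau+(1-\tau)\gamma$ and mean reward $(1-\tau)\gamma$. They spend at least $(k-2-i\tau)^+$ in total. By Wald's identity, they earn at least $(1-\tau)\gamma(k-2-i\tau)^+/c$ in expectation.

Let $\beta\to1$, $\Delta\to\infty$, $\varepsilon\to0$ and $\lambda\to1$. In the limit, the reward divided by $\varepsilon$ is at least

$$
\frac{(1-\tau)\gamma^2}{c}\sum_{i\ge0}(k-2-i\tau)^+\ \ge\ \frac{(1-\tau)\gamma^2(k-2)^2}{2\tau c}.
$$

Divide by $\gamma(k+\gamma k^2/2)$, and let $k\to\infty$ and $\gamma\to0$. The ratio tends to $(1-\tau)/\tau^2$. ∎

For $\tau<1/2$, this exceeds the bound of Theorem 1. Sensing saves energy twice here: in the search for the favorable mode, and again within that mode.

## VI. Conclusions

We determined how far sensing can improve an EH link over a positively correlated Gilbert-Elliott channel. In whole-packet systems, the sharp factor over ACK/NACK feedback alone is $1/\tau$. The sharp factor over the better of the no-sensing and sense-first policies is $1/\max\{\tau,1-\tau\}$. For a single rate, arbitrary energy values and the discounted reward, the sharp factor over no sensing is $\lceil1/\tau\rceil+1$. A third channel state allows a gain of order $1/\tau^2$.

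Our upper bounds do not cover $\lambda_1<\lambda_0$, or two rates together with fractional energy. For a single rate and i.i.d. fractional arrivals, without the capacity condition of Theorem 2(b), we only place the worst-case discounted gain between $\lceil1/\tau\rceil$ and $\lceil1/\tau\rceil+1$.

## Appendix A: Proof of Lemma 1

We use backward induction. The maps $x\mapsto\langle x\rangle$ and $J$ are non-decreasing, and $J$ is affine. By (1), the stated properties pass from $V_{t+1}$ and $N_{t+1}$ to $U_t$ and $W_t$.

Each action value is then convex in $p$ and non-decreasing in $b$, and the set of feasible choices grows with $b$. The function $Q_t$ is affine in $p$, with slope $R_2+W_t(b-1,1)-W_t(b-1,0)\ge0$. Taking maxima gives the claims for $V_t$ and $N_t$. ∎

## Appendix B: Proof of Lemma 2

Let $0\le p_0\le p_1\le1$ and $a\in[0,1]$, and write $z=ap_1+(1-a)p_0$. We prove by backward induction that, for $b,b'\in[0,B]$,

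$$
N_t(b',p)\le R_2+N_t(b,p)\qquad\text{if }b'\le b+1, \tag{19}
$$

$$
aN_t(b,p_1)+(1-a)N_t(b,p_0)-N_t(b,z)\le(1-a)R_2 . \tag{20}
$$

Both are trivial for $t=n$. Assume them for $t+1$. If $b'\le b+1$, then $\langle b'\rangle\le\langle b\rangle+1$. Since $J$ is affine and non-decreasing and $\beta\le1$, both inequalities hold with $W_t$ in place of $N_t$. This gives the first claim of the lemma.

Fix $b\ge1$ and let $g(p)=N_t(b,p)-Q_t(b,p)$. By the first claim, the values of $D$ and $L$ in (2) are at most $R_2+W_t(b-1,p)$. At $p=1$ this equals $Q_t(b,1)$, so $g(1)=0$. For general $p$, convexity gives $W_t(b-1,p)\le Q_t(b,p)$, so $g\le R_2$. The function $g$ is convex, non-negative and zero at $1$, and is therefore non-increasing. This gives the second claim.

We now prove (20). For $b\ge1$, its left side equals

$$
ag(p_1)+(1-a)g(p_0)-g(z)\le(1-a)g(p_0)\le(1-a)R_2,
$$

because $ag(p_1)\le g(z)$. For $b<1$, it holds because $N_t=W_t$.

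For (19), consider each action at level $b'$. The values of $D$ and $L$ are at most $R_2+W_t(b,p)$. For $H$, apply (20) to $W_t$ with $(p_0,p_1,a)=(0,1,p)$:

$$
Q_t(b',p)\le pR_2+pW_t(b,1)+(1-p)W_t(b,0)\le R_2+W_t(b,p).
$$

Since $W_t\le N_t$, the induction is complete. ∎

## Appendix C: Proof of Lemma 3

For $i\ge1$, Lemmas 1 and 2 give

$$
W_t(i,1)-W_t(i,0)\le R_2+W_t(i-1,1)-W_t(i-1,0).
$$

Thus the left side of (7) is at most $Q_t(i,p)\le N_t(i,p)$.

To treat $i=0$, let $p_0,p_1,a,z$ be as in Appendix B. We show by backward induction that, for all integers $0\le i\le B$,

$$
N_t(i,z)-a\,[N_t(i,p_1)-N_t(i,p_0)]\ge w_t(i-1). \tag{21}
$$

This is trivial for $t=n$. For $t<n$ and $i\ge1$, put $g=N_t(i,\cdot)-Q_t(i,\cdot)$. By Lemmas 1 and 2, the left side of (21) equals

$$
Q_t(i,p_0)+g(z)+a\,[g(p_0)-g(p_1)]\ \ge\ Q_t(i,0)=w_t(i-1).
$$

For $i=0$, we have $N_t=W_t$. Apply (21) at time $t+1$, at level $\langle0\rangle$ and with beliefs $J(p_0)\le J(p_1)$. By (1) and (6), the left side of (21) is at least $\beta\mathbb E_tw_{t+1}(\langle0\rangle-1)=w_t(-1)$.

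Taking $i=0$ and $(p_0,p_1,a)=(0,1,p)$ in (21) proves (7). Its case $p=0$ gives $w_t(-1)\le w_t(0)$, and Lemma 1 gives the remaining monotonicity. ∎
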